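# The Group Generated by Compact CuTe Layouts

Claude

*Autonomous unpublished manuscript*

## Abstract

A compact CuTe layout of size $N$ defines a permutation of $\{0,\dots,N-1\}$, but a composite of such permutations need not come from a layout. We determine the group $G_N$ of all composites for every $N$ that is not a prime power and has at least $K$ prime factors, counted with multiplicity. Here $K$ is a large absolute constant, so these sizes have density one. Let $g$ be the greatest common divisor of the numbers $r-1$, for $r$ a prime dividing $N$. Every composite commutes with reversal, preserves residues modulo $g$, and fixes the multiples of $(N-1)/g$. We prove that, for these $N$, the only further constraints are sign conditions. The proof uses the classification of finite 6-transitive groups. An elementary argument gives the same conclusion for $N\equiv4\pmod 8$, $N>4$, except when $N/4$ is a prime $(2^k+1)/3\ge11$, where the conclusion is false.

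## 1 Introduction

Tensor programs often reshape an array and then permute its axes. In CuTe, the effect of such a step on an array with $N$ entries is recorded by a **compact layout**, whose layout function is a permutation of $[0,N)$. Carlisle, Shah, Stern and VanKoughnett [1] encode these layouts by isomorphisms in a category $\mathsf{Tuple}$, and compose them by passing to a mutual refinement of shapes.

A mutual refinement need not exist. For example, take $L=(2,3):(3,1)$.

| $t$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $\Phi_L(t)$ | 0 | 3 | 1 | 4 | 2 | 5 |
| $\Phi_L\Phi_L(t)$ | 0 | 4 | 3 | 2 | 1 | 5 |

A compact layout sends $1$ to a divisor of its size, so the last row is not a layout function. It is nevertheless a rearrangement that a program can perform. This suggests a question: **which permutations are composites of compact layouts?**

The composites form a group $G_N$. If $N=p^k$ is a prime power, then $G_N$ only permutes the $k$ digits in base $p$. If $N$ is a product of two primes, then $G_N$ is cyclic. In general there are three visible constraints. For instance, every element of $G_{1729}$, where $1729=7\cdot13\cdot19$,

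- commutes with the reversal $t\mapsto1728-t$,
- preserves residues modulo $6$, and
- fixes the multiples of $288$.

We show that once $N$ has enough prime factors, and is not a prime power, constraints of these three kinds are essentially the only ones.

### 1.1 Summary of main results

Put $g=\gcd\{r-1: r\text{ a prime dividing }N\}$. Let $W_N$ be the group of all permutations of $[0,N)$ that commute with $t\mapsto N-1-t$, preserve residues modulo $g$, and fix the multiples of $(N-1)/g$. Its commutator subgroup $W_N'$ is cut out by sign conditions.

**Theorem A** (see 4.6). *There is an absolute constant $K$ with the following property. If $N$ is not a prime power and has at least $K$ prime factors, counted with multiplicity, then*
$$W_N'\subseteq G_N\subseteq W_N .$$

By the Hardy–Ramanujan theorem, this covers a set of sizes of density one. The constant $K$ is effective but large, and we have not optimized it.

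The signs that occur can be computed.

**Theorem B** (see 5.1). *Suppose $N$ is as in Theorem A. Then $G_N$ is generated by $W_N'$ and one explicit layout for each pair of primes whose product divides $N$. If $N$ is even, $G_N$ has index $1$, $2$ or $4$ in $W_N$, according to an explicit table. If $N$ is odd, the index of $W_N'$ in $G_N$ divides $16$.*

Theorem A would be false with $K=3$. A **Wagstaff prime** is a prime of the form $(2^k+1)/3$.

**Theorem C** (see 5.2). *Suppose $N=4m$ with $m\ge3$ odd. Then $W_N'\subseteq G_N$ unless $m$ is a Wagstaff prime $(2^k+1)/3\ge11$. In that case $G_N$ has exactly two orbits on $\{1,\dots,N-2\}$, one of size $2k+4$.*

Thus $G_{12}$ has order $3840$, while $G_{44}$ and $G_{172}$ are exceptional. We do not classify the remaining sizes with few prime factors, such as products of three distinct primes.

The proof of Theorem A plays the low digits against the high digits. A permutation of low digits acts periodically on $[0,N)$. A permutation of high digits translates long intervals. When the translation is out of phase with the period, the two together produce short translations. We use these to determine first the orbits of $G_N$, and then the orbits of its stabilizers.

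### 1.2 Organization

Section 2 describes the invariants of $G_N$ and gives two criteria for $W_N'\subseteq G_N$. Section 3 determines orbits. Section 4 studies stabilizers and proves Theorem A. Section 5 proves Theorems B and C, and identifies the composites of arbitrary tractable layouts.

### 1.3 Related work

- **Layout algebra.** We use the terminology of [1]; see also Cecka [2]. An and Zhou [3] admit composites of bijective layouts into their algebra and decide when a composite is again a layout. Cecka discusses the completeness of general layouts under composition [2, §2.4.3]. Corollary 5.3 is a statement of that kind for tractable layouts.
- **Mixed radix shuffles.** Digit permutations were studied by Davio [4] and Ronse [5]. The closest earlier work is that of D'Angeli and Donno [6], who introduced the group generated by all reorderings of a given list of radices. They computed it for equal radices and described its abelian subgroup generated by perfect shuffles. Our $G_N$ is their group for the prime factorization of $N$. We know of no published determination of it for infinitely many sizes other than prime powers and products of two primes.
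- **Shuffle groups.** Reversal symmetry and sign characters also govern the group of Diaconis, Graham and Kantor [7]. Shuffle groups with several piles are studied in [8, 9, 10]. As in those papers, we prove multiple transitivity and then appeal to the classification of finite simple groups. Commutators that act as translations appear in Marsh [10, §3]. Those groups contain permutations of the piles, which are not available here.

### 1.4 Notation

We write $[0,N)=\{0,\dots,N-1\}$ and compose maps from right to left. The least prime factor of $N$ is $p$, and the number of prime factors with multiplicity is $\Omega(N)$. We write $g=g(N)$ for the greatest common divisor above. It divides $p-1$, so it is prime to $N$.

## 2 The group $G_N$

In this section we fix generators for $G_N$ and reduce Theorem A to finding certain elements of order three.

### 2.1 Basic definitions

**Definition 2.1.** The group $G_N$ is generated by the layout functions of the compact layouts of size $N$.

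By [1, §2.1.5], such a function expands $t$ in a mixed radix system and reorders the digits together with their radices.

**Construction 2.2.**

- Let $\sigma_{a,b}\in G_{ab}$ be the layout function of $(a,b):(b,1)$. Thus $\sigma_{a,b}(x+ay)=y+bx$ for $x\in[0,a)$ and $y\in[0,b)$.
- If $\pi\in G_n$ and $un\mid N$, define $\pi[u]\in G_N$ by
$$\pi[u](x+uy+unz)=x+u\pi(y)+unz,\qquad x\in[0,u),\ y\in[0,n).$$
These elements form a subgroup $G_n[u]$.
- If $d\mid N$, put $\mu_d=\sigma_{N/d,d}$. It moves the top digit of radix $d$ to the bottom.

**Observation 2.3.**

(a) The map $\mu_d$ is multiplication by $d$ modulo $N-1$, and it fixes $N-1$. Hence $G_N$ contains the multiplication $\mu_e$ for every $e$ whose prime factors divide $N$.

(b) If $\pi\in G_n$ and $und\mid N$, then $\mu_d\,\pi[u]\,\mu_d^{-1}=\pi[ud]$.

(c) Any reordering of digits is a product of swaps of adjacent digits with prime radices. So $G_N$ is generated by the elements $\sigma_{r,r'}[u]$ with $r,r'$ prime. Each of these is conjugate to $\sigma_{r,r'}[1]$.

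### 2.2 Invariants

Put $\rho(t)=N-1-t$, and put $\omega_k=k(N-1)/g$ for $0\le k\le g$.

**Lemma 2.4.** *We have $G_N\subseteq W_N$. The points fixed by all of $G_N$ are exactly the $\omega_k$.*

*Proof.* The map $\rho$ replaces each digit $x$ of radix $s$ by $s-1-x$. Every divisor of $N$ is $1$ modulo $g$, so $t$ is congruent to its digit sum. The digit of $\omega_k$ in any place of radix $s$ is $k(s-1)/g$. This proves the inclusion. A point fixed by $\mu_r$ for every prime $r\mid N$ satisfies $gt\equiv0\pmod{N-1}$. ∎

Let $X$ be the complement of the points $\omega_k$. For $j\in\mathbb Z/g$, let $X_j$ be the **class** of points of $X$ congruent to $j$. The reversal has no fixed point in $X$, and it maps $X_j$ to $X_{-j}$. Let $\bar X_j$ be the set of **mirror pairs** $\{t,\rho t\}$ that meet $X_j$.

The group $W_N$ is a direct product with one factor for each set $\{j,-j\}$. If $j\ne-j$, the factor is the symmetric group on $\bar X_j$. If $j=-j$, it is the group of signed permutations of $\bar X_j$. The subgroup $W_N'$ consists of the elements that are even on every $X_j$ and every $\bar X_j$.

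**Definition 2.5.** We call $N$ **full** if each $\bar X_j$ has at least five elements and $W_N'\subseteq G_N$. A **triple** is a permutation
$$(t_1\,t_2\,t_3)(\rho t_1\ \rho t_2\ \rho t_3)$$
with $t_1,t_2,t_3$ in one class and in distinct mirror pairs. Let $T_N$ be the normal subgroup of $G_N$ generated by the triples that lie in $G_N$.

### 2.3 Criteria for fullness

**Lemma 2.6.** *Suppose each $\bar X_j$ has at least five elements and $T_N$ is transitive on each $X_j$. Then $N$ is full.*

*Proof.* A triple lies in a single factor of $W_N$, so we treat the factors separately. A transitive group generated by 3-cycles is alternating. This settles the case $j\ne-j$. If $j=-j$, it shows that $T_N$ induces $\mathrm{Alt}(\bar X_j)$. By conjugation, every 3-cycle of $\bar X_j$ then lifts to a triple in $T_N$.

Suppose some 3-cycle has two such lifts. Their quotient changes signs in exactly two pairs. Its conjugates generate all even sign changes, and we are done.

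Otherwise lifts are unique. Number the pairs, and let $c_i$ lift $(1\,2\,i)$ for $i\ge3$. By uniqueness, any two $c_i$ are conjugate under a triple that fixes the first two pairs. So they all send a chosen point $x_1$ of the first pair to the same point $x_2$. Put $x_i=c_i(x_2)$. The $c_i$ generate a group that preserves $\{x_1,x_2,\dots\}$ and contains a triple lifting each 3-cycle. It therefore contains all triples of $T_N$ in this factor, contrary to transitivity. ∎

**Lemma 2.7.** *Suppose the supports of $h,h'\in G_N$ meet in exactly one mirror pair $\{t,\rho t\}$, and neither element preserves this pair. Then $hh'h^{-1}h'^{-1}$ is a triple through $t$, $ht$ and $h't$.*

*Proof.* Put $\tau=(t\ \,ht)(\rho t\ \,\rho ht)$. Then $hh'h^{-1}=\tau h'\tau$. The commutator is the product of $\tau$ and $h'\tau h'^{-1}=(h't\ \,ht)(\rho h't\ \,\rho ht)$. ∎

**Proposition 2.8.** *Suppose $n$ is full, $b$ is a prime dividing $n$, and $n\ge6b^4$. Then $N=bn$ is full.*

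*Proof.* We have $g(N)=g(n)=g<b$. Write
$$t=u+nz=x+bu',\qquad u,u'\in[0,n),\quad x,z\in[0,b).$$
The group $G_n[1]$ acts on $u$, and $G_n[b]$ acts on $u'$.

We first show that these two groups together are transitive on $X_j$. Suppose $u=\kappa(n-1)$ and $u'=\kappa'(n-1)$ are both fixed by $G_n$, where $g\kappa,g\kappa'\in\mathbb Z$. Then $(n-1)(\kappa+z-b\kappa')=x-z$, which forces $x=z$. Since $x=u\bmod b=\kappa(b-1)$, we get $t=\kappa(N-1)\notin X$.

So each $t\in X_j$ lies in an orbit of one of two kinds: the points of $X_j$ with a given $z$ and with $u$ not fixed, or those with a given $x$ and with $u'$ not fixed. At least $\lfloor n/(bg)\rfloor>2(g+1)$ points have a given $z$, $x$ and residue. Hence every orbit of the first kind meets every orbit of the second kind, which proves transitivity.

Next, form a bipartite graph on two copies of the set of mirror pairs of $[0,n)$. Each mirror pair of $[0,N)$ gives an edge joining the pair of $u$ to the pair of $u'$. Every vertex has at most $b$ neighbors. Choose $t\in X_j\cap[b,2b)$, so that $u=t$ and $u'=1$. Exactly one edge joins these two vertices.

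Each class for $n$ has at least $3b+2$ mirror pairs. We can therefore choose a triple $\eta\in G_n$ through $t$ whose other two pairs are not adjacent to the pair of $1$. We can then choose a triple $\eta'\in G_n$ through $1$ whose other two pairs are adjacent to no pair of $\eta$. Lemma 2.7 applies to $h=\eta[1]$ and $h'=\eta'[b]$. So the $T_N$-orbit $O$ of $t$ contains $ht$ and $h't$.

The set $O$ is a block for $G_N$. The stabilizer of $t$ in $G_n[1]$ carries $ht$ to all but at most two points of the $G_n[1]$-orbit of $t$. Thus $O$ contains more than half of that orbit, and so is invariant under $G_n[1]$. In the same way it is invariant under $G_n[b]$. Hence $O=X_j$, and Lemma 2.6 applies. ∎

## 3 Orbits

In this section we determine the orbits of $G_N$ for a class of sizes that we call ample.

### 3.1 Two phases

Let $b$ be a prime, and let $A$ and $M$ be of one of the following types.

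- **Type I:** $A$ is composite and prime to $b$, and $M=Ab$.
- **Type II:** $A=b^3$ and $M=b^5$.

Let $G_M$ act on $\mathbb Z$ by permuting each interval $[Mz,Mz+M)$ in the same way. Fix $s=Ak$ with $b\nmid k$. A **move** is a map $v\mapsto\pi(v)$ or $v\mapsto\pi(v+s)-s$ with $\pi\in G_M$.

**Lemma 3.1.** *There is an integer $1\le\Pi\le M^2$ such that every $v\in\mathbb Z$ is carried to $v+\Pi$ by a product of at most $2M$ moves.*

*Proof.* Write $\langle u\rangle=u\bmod b$. The periodic extension of $\sigma=\sigma_{a,b}$ is given by
$$\sigma(x+aJ)=bx+aJ-(a-1)\langle J\rangle,\qquad 0\le x<a,$$
and this value is congruent to $J$ modulo $b$. Conjugating by a translation by $ak_a$ replaces $\langle J\rangle$ with $\langle J+k_a\rangle$ in the formula. So $\sigma^{-1}$, followed by this conjugate, is the map
$$\gamma_a(u)=u+(a-1)\lambda_a(u),\qquad \lambda_a(u)=\langle u\rangle-\langle u+k_a\rangle .\tag{1}$$
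If $b\nmid k_a$, then $\lambda_a$ takes exactly the two values $-\langle k_a\rangle$ and $b-\langle k_a\rangle$. The map $\gamma_a$ commutes with translation by $b$, and it subtracts $(a-1)k_a$ modulo $b$.

*Type I.* For each divisor $a>1$ of $A$, put $k_a=s/a$. Then $b\nmid k_a$, and $\gamma_a$ is a product of two moves.

Suppose $b\mid a-1$ for some such $a$. Then $\gamma_a$ acts on each residue class modulo $b$ as a translation by $-(a-1)\langle k_a\rangle$ or by $(a-1)(b-\langle k_a\rangle)$. We may take $\Pi=(a-1)\langle k_a\rangle(b-\langle k_a\rangle)$.

Otherwise, choose a divisor $1<a<A$. Then $\gamma_a$ is transitive modulo $b$, and
$$\gamma_A\gamma_a(u)-\gamma_a\gamma_A(u)=(a-1)\big(\lambda_a(u)-\lambda_a(\gamma_Au)\big)+(A-1)\big(\lambda_A(\gamma_au)-\lambda_A(u)\big).$$
Each difference of values of $\lambda$ is $0$ or $\pm b$. Since $\lambda_A$ is not constant, we can choose $u$ so that the second is nonzero. As $a<A$, the right side is then $\pm\Pi$ with $b\mid\Pi$ and $0<\Pi\le2Ab$. So a commutator of $\gamma_a$ and $\gamma_A$ translates one residue class modulo $b$ by $\Pi$. Its conjugates by powers of $\gamma_a$ do the same on the other classes. This uses at most $4b+4\le2M$ moves.

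*Type II.* Write $v=x_1+bx_2+b^2x_3+b^3J$ as $(x_1,x_2,x_3,J)$, with digits $x_i\in[0,b)$. Apply (1) with $a=b$ and $k_a=k$ to the integer $x_3+bJ$. We obtain a product of two moves that replaces $x_3$ by $\langle x_3+k\rangle$ and preserves $x_1$, $x_2$ and $x_3+J$. Its powers can make $x_3$ zero. We may also permute the $x_i$. So at most $6b$ moves join $v$ to $[x_1+x_2+x_3+J]$, where $[u]$ denotes $(0,0,0,u)$.

Now take $J=y_1+by_2+b^2z$ with digits $y_1,y_2$, where $y_2\le b-2$, and take $x_3=y_2+1$. Swapping the digits $x_3$ and $y_2$ is a move. It joins $[u]$ to $[u+b-1]$, where
$$u=1+(x_1+x_2+y_1)+(b+1)y_2+b^2z .$$
The number $u-b^2z$ takes every value from $1$ to $b^2+2b-4\ge b^2$, so $u$ is arbitrary. Hence $\Pi=b^3(b-1)$ works, with at most $24b+1\le2M$ moves. ∎

### 3.2 Ample sizes

Fix a large absolute integer constant $C$.

**Definition 3.2.** We call $N$ **ample** if $N=AEm$ and $E=E_0S$, and there is a prime $b$ such that:

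1. $E_0$ is a product of two primes and is divisible by both $b$ and $p$;
2. $b\nmid m$ and $m\ge(AE)^C$;
3. either $A$ is of type I and $A\ge b$, or $A$ is of type II and $E$ is a power of $b$.

We call $S$ the **spare factor**. If $D\mid S$, then $N/D$ is ample, with spare factor $S/D$ and the same least prime factor.

A quantity is **small** if it is bounded by a power of $AE$ whose exponent is absolute and independent of $C$. Only finitely many exponents occur below. We take $C$ so large that every small quantity we meet is less than $m^{1/4}$. An interval is **long** if its length is at least $N$ divided by a small quantity. Two functions with small periods are equal if they agree on a long interval outside a small number of points.

For $d\mid N$, the **$d$-slab** of index $i$ is $[iN/d,(i+1)N/d)$. The group $G_d[N/d]$ permutes the $d$-slabs by translations, and $G_{N/d}[1]$ preserves each of them.

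For ample $N$, put
$$w=N/E=Am,\qquad c=E/b,\qquad R=2M^2 .$$
Let $I_i$ be the $E$-slab of index $i$. A point $v+wi$ of $I_i$ is **deep** if $R\le v<w-R$.

An index $i=x+cy$, with $x\in[0,c)$ and $y\in[0,b)$, is **bad** if $\sigma_{c,b}$ fixes it. This means that $i=y+bx$, or equivalently that $(b-1)x=(c-1)y$. All other indices, and their slabs, are **good**. In particular, $1$ is good.

**Lemma 3.3.** *Suppose $b\mid n$. Every nontrivial orbit of $\sigma_{n/b,b}$ contains points with different residues modulo $b$.*

*Proof.* If all residues equal $y$, the inverse map acts on the orbit as the contraction $i\mapsto(i-y)/b+yn/b$. A contraction can permute a finite set only if the set is a single point. ∎

**Lemma 3.4.** *Suppose $N$ is ample and $i$ is good. There is an integer $1\le\Pi_i\le M^2$ such that each deep $t\in I_i$ is carried to $t+\Pi_i$, and to $t-\Pi_i$, by products of at most $6M$ elements of $G_M[1]\cup G_E[w]$. These products depend only on $t\bmod M$.*

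*Proof.* By Lemma 3.3, some $\pi\in G_E$ satisfies $\pi(i)\not\equiv i\pmod b$. The element $h=\pi[w]$ translates $I_i$ by $s=Ak$, where $k=m(\pi(i)-i)$ is prime to $b$. At distance at least $M$ from the ends of $I_i$, the groups $G_M[1]$ and $h^{-1}G_M[1]h$ act as the moves of Lemma 3.1. A move displaces points by less than $M$, so a chain of $2M$ moves from a deep point is made within this region. Moves commute with translation by $M$. ∎

### 3.3 Transitivity

**Proposition 3.5.** *Suppose $N$ is ample. Then $G_N$ is transitive on each $X_j$.*

*Proof.* Let $f$ send each point to its orbit.

*Step 1: a common period.* By Lemma 3.4, on the deep points of a good slab $I_i$ the function $f$ agrees with a periodic function $f_i$ on $\mathbb Z$. Let $q_i\le M^2$ be its least period. Since $\mu_E(v+wi)=i+Ev$, for good $i$ and $i'$ we have
$$f_{i'}(i+Ev)=f_i(v+wi)\tag{2}$$
on a long interval of $v$, and hence for all $v$. Taking $i'=i$ shows that $f_i$ has period $q_i/\gcd(q_i,E)$, so $q_i$ is prime to $E$. Therefore $i+Ev$ runs through all residues modulo any product of the $q_{i'}$. Now (2) shows that $f_{i'}$ does not depend on $i'$. Call this function $\bar f$, and call its least period $q$.

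*Step 2: $q$ divides $g$.* If $a>1$ and $ar\mid N$, then $\sigma_{a,r}[1]$ sends $1+arz$ to $r+arz$. Suppose that $ar\le p\sqrt N$ and that $ar$ is prime to $q$. Both points are deep in $I_1$ for more than $q$ consecutive values of $z$, so $q\mid r-1$.

Apply this with $ar=E_0$ and $r=p$. We get $q\mid p-1$, so $q$ is prime to $N$. Next apply it with $a=p$ to each prime factor $r$ of $N$ with $p<r\le\sqrt N$. In particular $E\equiv1\pmod q$, and then (2) with $i=1$ gives $w\equiv1\pmod q$. So $N\equiv1\pmod q$. A prime factor larger than $\sqrt N$, if there is one, must then also be $1$ modulo $q$.

We have shown that the deep points of good slabs lie in one orbit whenever they are congruent modulo $g$. It remains to rule out an orbit $Z\subseteq X$ that contains no such point.

*Step 3: $Z$ meets a good slab.* By Observation 2.3(c), some $\sigma_{r,r'}[1]$ moves a point of $Z$. Each of $A$, $E$ and $m$ is at least $b$, so $rr'\le N/b$. Hence $Z$ contains two points at distance less than $(N-1)/(b-1)$. They cannot both be fixed by $\mu_b$.

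The residue of $\mu_bt$ modulo $b$ is the index of the $b$-slab containing $t$. So Lemma 3.3 gives $t\in Z$ such that $t$ and $\mu_bt$ lie in different $b$-slabs. If $t\in I_{x+cy}$, then $\mu_bt\in I_{y'+bx}$ for some $y'\in[0,b)$. If both indices were bad, then $(c-1)y=(b-1)x=(c-1)y'$, and the indices would be equal. So one of them is good.

Replacing $Z$ by $\rho Z$ if necessary, we obtain a point $t_0=v+wi\in Z$ with $i$ good and $v<R$.

*Step 4, type I.* Applying $\mu_E^{-1}$ shows that every point of $Z\cap[ER,N-ER)$ has a bad residue modulo $E$. A bad index divisible by $b$ or by $c$ is $0$.

The point $\mu_Et_0$ lies in $(0,ER)$. Divide it by $b$ as often as possible, and then multiply it by powers of a prime $a\mid A$. We obtain $u\in Z$ with $b\nmid u$ and $ER\le u<aER$. Both $u$ and $bu$ have bad residues. The residue of $bu$ is divisible by $b$, so $E\mid bu$ and $c\mid u$. Then the residue of $u$ is divisible by $c$, so $E\mid u$. This contradicts $b\nmid u$.

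*Step 4, type II.* Here $N=b^nm$ with $n\ge5$. Write
$$t=u+m(y_1+by_2+\dots+b^{n-1}y_n),\qquad u\in[0,m),\ y_l\in[0,b).$$
We may permute the digits $y_l$ freely, and the slab index is bad exactly when $y_4=\dots=y_n$. So if $t\in Z$ has $R\le u<m-R$, then all its digits are equal. The element $\sigma_{b,m}[1]$ replaces $(u,y_1)$ by
$$\big(\lfloor(u+my_1)/b\rfloor,\ \langle u+my_1\rangle\big).$$

Consider any point of $Z$ that has $u<R$ and digits not all equal; $t_0$ is one. Put a nonzero digit in the first place and apply $\sigma_{b,m}[1]$. The new $u$ lies in $[R,m-R)$, so the new digits are all equal. Thus, whenever one digit is nonzero, the other $n-1$ digits are equal. It follows that there is exactly one nonzero digit $y$, and that $u+my\equiv0\pmod b$. In particular $b\nmid u$.

Now put a zero digit in the first place and apply $\sigma_{b,m}[1]$. The result is a point of $Z$ with $u<R$ and exactly two nonzero digits. This contradicts the previous paragraph. ∎

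## 4 Stabilizers

In this section we pass from transitivity to fullness. Until Theorem 4.6, $N$ is ample and $G=G_N$.

### 4.1 Fixing a neighborhood of the fixed points

**Definition 4.1.** Suppose $D>1$ divides $S$. The **$D$-cell** of index $V$ is $[DV,DV+D)$. Let $F_D$ be the union of the $D$-cells containing the points $\omega_k$, and let $H_D$ be its pointwise stabilizer in $G$. Let $F_D^+$ be the union of the $D$-cells whose index is fixed by $G_{N/D}$.

We have $F_D\subseteq F_D^+$ and $G_{N/D}[D]\subseteq H_D$. If $d\mid N$ is small, then $\omega_k$ has offset $k(N/d-1)/g$ in the $d$-slab of index $k(d-1)/g$. This slab contains all points at a small distance from $\omega_k$, and $G_d[N/d]$ fixes it pointwise. Consequently, for small $d\mid N$ and small $e$ whose prime factors divide $N$,
$$\mu_e^{-1}\,G_d[N/d]\,\mu_e\subseteq H_D .\tag{3}$$

**Lemma 4.2.** *Some element of $H_D$ acts on a long interval $J\subseteq[0,N/2)\setminus F_D^+$ as translation by a small positive integer prime to $D$.*

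*Proof.* Write $\Pi_1=e'\Pi'$, where the prime factors of $e'$ divide $D$ and $\Pi'$ is prime to $D$. Put $e=Me'$. Since $\mu_M^{-1}G_M[1]\mu_M=G_M[N/M]$, formula (3) shows that conjugation $h\mapsto\mu_e^{-1}h\mu_e$ carries both $G_M[1]$ and $G_E[w]$ into $H_D$.

Apply Lemma 3.4 $M$ times. We get a single element $h$ of the group they generate such that $h(t)=t+M\Pi_1$ whenever $M\mid t$ and both points are deep in $I_1$. Then $\mu_e^{-1}h\mu_e$ sends $x$ to $x+\Pi'$ on a long subinterval of $[w/e,2w/e]$. This lies below $N/(2p)$ and above $D$, so it misses $F_D^+$. ∎

**Proposition 4.3.** *The group $H_D$ is transitive on each $X_j\setminus F_D$.*

*Proof.* Put $g_1=g(N/D)$, a divisor of $p-1$. Let $f$ send each point to its $H_D$-orbit. By Proposition 3.5 for $N/D$, outside $F_D^+$ the function $f$ agrees with a function $\bar f$ of period $Dg_1$. Lemma 4.2 gives a period prime to $D$, so $\bar f$ has period $g_1$.

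For a prime $r\mid D$, the element $h_r=\sigma_{p,r}[N/(pr)]$ lies in $H_D$ by (3). It translates the $pr$-slab of index $1$ by $(r-1)N/(pr)$. Since $g_1$ is prime to $N$, the function $\bar f$ has period $\gcd(g_1,r-1)$. Letting $r$ vary gives period $g$.

It remains to move each $t\in F_D^+\setminus F_D$ out of $F_D^+$. Such a point is at a small distance from $\kappa N$, where $g_1\kappa\in\mathbb Z$ but $g\kappa\notin\mathbb Z$. Choose a prime $r\mid D$ with $(r-1)\kappa\notin\mathbb Z$. Since $pr\kappa$ is not an integer, $t$ lies in the $pr$-slab of index $i=\lfloor pr\kappa\rfloor$.

Suppose $\sigma_{p,r}$ fixes $i$. Then $i=\kappa'(pr-1)$ for some $\kappa'$ with $(p-1)\kappa'$ and $(r-1)\kappa'$ integers. Both $\kappa$ and $\kappa'$ are multiples of $1/(p-1)$ in $[i/(pr),(i+1)/(pr)]$. So $\kappa=\kappa'$, contrary to the choice of $r$.

Hence $h_r$ translates $t$ by $lN/(pr)$ with $0<|l|<pr$. The number $\kappa+l/(pr)$ is at distance at least $1/(g_1pr)$ from every multiple of $1/g_1$. So $h_rt\notin F_D^+$. ∎

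### 4.2 Fixing one point

**Proposition 4.4.** *Suppose $\Omega(S)\ge5$. If $t,t'\in X$ and $t'\notin\{t,\rho t\}$, then the orbit of $t'$ under the stabilizer $G_t$ has more than $\sqrt N$ points.*

*Proof.* Say that $t'\in X$ is **tied** to $t\in X$ if $|G_tt'|\le\sqrt N$. This relation is invariant under $G$. Let $F=F_{r_0}$ for a prime $r_0\mid S$, so that $[0,p)\subseteq F$. By Proposition 4.3, every point tied to a point of $F$ lies in $F$.

Every point of $X$ can be moved into $\{1,\dots,g\}\subseteq F$. So tied points satisfy $|G_tt'|\le|F|$. Then
$$|G_{t'}t|=|G_tt'|\,|Gt|/|Gt'|\le2|F|,$$
and the relation is symmetric.

For $d\mid S$, call a point **$d$-free** if $G_{N/d}[1]$ does not fix it. By Proposition 3.5, its orbit under that group then has more than $\sqrt N$ points. So two tied points are either both $d$-free or both not.

*Claim 1. Suppose $t$ and $t'$ are tied and $d$-free, and $t$ lies in the first or last $d$-slab. Then the $d$-slab of $t'$ contains some $\omega_k$.*

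Indeed, $G_{N/d}[1]$ carries $t$ to within $p-1$ of $0$ or of $N-1$, and so into $F$. The same element carries $t'$ into $F$ without changing its slab.

*Claim 2. Suppose $t$ is $d$-free and lies in the $d$-slab of index $i$, and $i\pm1\in[0,d)$. Some element of $G$ carries $t$ to a $d$-free point of slab $i\pm1$, and changes the slab index of every point by at most $1$ modulo $d$.*

Since $g(N/d)$ is prime to $E$, the group $G_{N/d}[1]$ carries $t$ to a point $1+Ev$ at a small distance from the boundary to be crossed. The point $v+w$ is deep in $I_1$. Conjugating Lemma 3.4 by $\mu_E$, we can move $1+Ev$ across the boundary in steps of length $E\Pi_1$. We stop at a small distance from the boundary, but not at an endpoint of the slab. This point is $d$-free.

The crossing uses a small number of elements of $\mu_EG_M[1]\mu_E^{-1}$ and of $\mu_EG_E[w]\mu_E^{-1}=G_E[1]$. Each displaces every point by less than $EM$ modulo $N-1$. This proves Claim 2.

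Now choose $d\mid S$ with $\Omega(d)=5$. Suppose $t$ and $t'$ are tied and $t'\notin\{t,\rho t\}$. We may assume $1\le t\le g$. Then both points are $d$-free, and $t'$ is at a small distance from some $\omega_k$.

*Case 1: $0<k<g$.* Write $d=d'r$ with $r$ prime. Each $d'$-slab consists of $r$ consecutive $d$-slabs. So at most $\lceil r/2\rceil\le r-1$ applications of Claim 2 carry $t'$ into a neighboring $d'$-slab. That slab contains no point $\omega_l$, because $(d'-1)/g\ge2$.

Meanwhile the index of the $d$-slab of $t$ has moved at most $r-1$ steps from $0$, modulo $d$. So $t$ is in the first or last $d'$-slab. The points are $d$-free, and hence $d'$-free. This contradicts Claim 1 for $d'$.

*Case 2: $k=0$ or $k=g$.* Replacing $t'$ by $\rho t'$ and exchanging the points as needed, we may assume $1\le t<t'$, with $t\le g$ and $t'$ small. Choose $n\ge1$ with
$$\frac N{4pg}<p^nt'\le\frac N{4g}.$$
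The points $p^nt$ and $p^nt'$ are tied. Let $i$ and $i'$ be the indices of their $d$-slabs. We have $t'-t\ge t'/(g+1)\ge t'/p$ and $d\ge p^5\ge4p^2g$. Hence $i<i'\le d/(4g)$.

The point $p^nt$ is $d$-free. Otherwise its offset in its slab would be $\kappa(N/d-1)$ for some $\kappa\in[0,1]$, with residue $\kappa(p-1)$ modulo $p$. That would force $\kappa=0$ and $N/d\mid p^nt$. But $N/d$ has a prime factor larger than $p$, and $t<p$.

Apply Claim 2 $i$ times to carry $p^nt$ into the first slab. The other point ends in a slab with index in $[i'-i,i'+i]$. This index lies strictly between $0$ and $(d-1)/g$, which contradicts Claim 1. ∎

### 4.3 Fullness

We use three standard results on finite permutation groups.

- **Jordan's theorem** [11, Theorem 13.2]. Suppose a primitive group has a subgroup that fixes $l$ points and is primitive on the remaining points, of which there are at least two. Then the group is $(l+1)$-transitive.
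- A finite 6-transitive group contains the alternating group [12]. This rests on the classification of finite simple groups.
- A subdirect product of nonabelian simple groups is the full product, unless its image in some two factors is the graph of an isomorphism.

**Proposition 4.5.** *Suppose $N$ is ample and $\Omega(S)\ge8$. Then $N$ is full.*

*Proof.* Choose $D\mid S$ with $\Omega(D)=3$, and fix $j$. Let $\Delta$ be the set of pairs in $\bar X_j$ outside $F_D$. By Proposition 4.3, $H_D$ is transitive on $\Delta$. We claim that it is primitive.

Consider a block system with more than one block. Put $D'=Dr$ for a prime $r\mid S/D$. The subgroup $H_{D'}\subseteq H_D$ fixes a pair in $\Delta$ and is transitive on the pairs outside $F_{D'}$, which make up more than half of $\Delta$. So the block of the fixed pair lies in $F_{D'}$. Thus all blocks are small.

Suppose $t\notin F_D^+$ and $t'$ represent distinct pairs in one block. Let $V$ and $V'$ be the indices of their $D$-cells. If $G_{N/D}$ fixed $V'$, then $G_{N/D}[D]$ would preserve the block, although its orbit through $t$ is not small. So $V'$ is not fixed. The stabilizer of $V$ in $G_{N/D}$ fixes $t$, so its orbit through $V'$ is small. Proposition 4.4 for $N/D$ now shows that $t'$ lies in the same $D$-cell as $t$ or as $\rho t$.

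Replacing $t'$ by $\rho t'$ if necessary, assume that $t$ and $t'$ share a cell. Use $G_{N/D}[D]$ to carry this cell to the middle of the interval $J$ of Lemma 4.2. A power of the translation in that lemma then places the two points in adjacent cells within $J$. This contradicts the previous paragraph. So the blocks are single pairs, and the claim holds.

It follows that $G$ is primitive on $\bar X_j$. Indeed, a block containing two elements of $\Delta$ contains all of $\Delta$. If there is no such block, then there are more than $|\bar X_j|/2$ blocks. The group $H_D$ fixes at least $(D-1)/g\ge7$ pairs. By Jordan's theorem and the classification, $G$ induces at least $\mathrm{Alt}(\bar X_j)$.

Let $\bar G$ be the group induced on all mirror pairs. Its commutator subgroup is a subdirect product of these alternating groups. An isomorphism linking two factors would be induced by a unique bijection between two distinct sets $\bar X_j$ and $\bar X_{j'}$. By uniqueness, this bijection would commute with $\bar G$. The stabilizer of a point would then preserve a second mirror pair, contrary to Proposition 4.4. So $\bar G$ contains every 3-cycle of every $\bar X_j$.

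The kernel of $G\to\bar G$ consists of sign changes, so the square of a lift of a 3-cycle is a triple. Hence $T_N$ is transitive on each $\bar X_j$. If it were intransitive on $X_j$, it would have two orbits of equal size there, permuted by $G$. Since $H_D$ fixes a point of $X_j$, it would preserve both, contrary to Proposition 4.3. Lemma 2.6 completes the proof. ∎

**Theorem 4.6.** *There is an absolute constant $K_0$ with the following property. Suppose $N$ is not a prime power and $\Omega(N)\ge23$. Let $P$ be the 23rd smallest prime factor of $N$, counted with multiplicity. If $N\ge P^{K_0}$, then $N$ is full. In particular, a size that is not a prime power is full whenever $\Omega(N)\ge K_0+22$.*

*Proof.* By Propositions 4.5 and 2.8, it suffices to write $N=AEm\cdot b^i$ with $AEm$ ample and $\Omega(E)=10$. Write $N=p^nm_0$ with $p\nmid m_0$, so that $m_0>1$.

- Suppose $n\ge13$ and $m_0\ge p^{13C}$. Take $b=p$, $A=p^3$, $E=p^{10}$ and $m=m_0$. This is of type II.
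- Suppose $n\ge13$ and $m_0<p^{13C}$. Then $n\ge K_0-13C$. Let $b$ be a prime factor of $m_0$, and take $A=p^{13C}$ and $E=bp^9$. Let $m$ be the largest divisor of $N/p^{13C+9}$ prime to $b$. Then $AE\le p^{26C+9}$ and $m\ge p^{K_0-26C-9}$.
- Suppose $n\le12$. Then $m_0$ has eleven prime factors that are at most $P$. Take $b=p$. Let $A$ be the product of two of them, let $E$ be $p$ times the product of the other nine, and let $m$ be the remaining part of $m_0$. Then $AE\le P^{12}$ and $m\ge P^{K_0-23}$.

The last two cases are of type I. In each case $m\ge(AE)^C$ if $K_0=(26C+9)(C+1)$. ∎

## 5 Computations

In this section we compute the signs, work out the sizes congruent to $4$ modulo $8$, and give an application to tractable layouts.

### 5.1 Signs

For even $N$, the group $W_N$ consists of all signed permutations of the $N/2-1$ mirror pairs in $X$. Let $\epsilon$ be the sign on $X$, and let $\bar\epsilon$ be the sign on mirror pairs. Let $\nu$ be the number of prime factors of $N$ congruent to $3$ modulo $4$, counted with multiplicity.

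**Theorem 5.1.** *Suppose $N$ is full. Then $G_N$ is generated by $W_N'$ and the elements $\sigma_{r,r'}[1]$, for primes with $rr'\mid N$. If $N$ is odd, then $[G_N:W_N']$ divides $16$. If $N$ is even, then $G_N$ is the subgroup of $W_N$ defined by the following conditions.*

| | $\nu=0$ | $\nu=1$ | $\nu\ge2$ |
|---|---|---|---|
| $N\equiv2\pmod4$ | $\epsilon=\bar\epsilon=1$ | $\epsilon=\bar\epsilon$ | none |
| $N\equiv4\pmod8$ | $\bar\epsilon=1$ | none | none |
| $N\equiv8\pmod{16}$ | $\epsilon=1$ | $\epsilon=1$ | $\epsilon=1$ |
| $N\equiv0\pmod{16}$ | $\epsilon=\bar\epsilon=1$ | $\epsilon=\bar\epsilon=1$ | $\epsilon=\bar\epsilon=1$ |

*Proof.* The first statement follows from Observation 2.3(c). Put $\sigma=\sigma_{r,r'}$ and $e=N/(rr')$, so that $\sigma[1]$ consists of $e$ copies of $\sigma$.

Suppose $N$ is odd, so that $g$ is even. On the residue class $j$ modulo $g$ in $\mathbb Z/(rr'-1)$, the map $\sigma$ acts as
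$$x\mapsto r'x+j(r'-1)/g\quad\text{on }\ \mathbb Z/\tfrac{rr'-1}{g}.$$
Its sign depends only on the parity of $j$. The same is therefore true of the sign of $\sigma[1]$ on $X_j$. So the image of an element of $G_N$ in $W_N/W_N'$ is determined by its signs on $X_0$, $X_1$, $\bar X_0$ and $\bar X_{g/2}$.

Suppose $N$ is even. Counting inversions, $\sigma$ has sign $s=(-1)^{\binom r2\binom{r'}2}$. The reversal matches the $e$ copies in pairs, apart from the middle copy when $e$ is odd. Hence
$$\epsilon(\sigma[1])=s^e,\qquad\bar\epsilon(\sigma[1])=s^{\lfloor e/2\rfloor}\delta ,$$
where $\delta=1$ for even $e$, and $\delta$ is the sign of $\sigma$ on mirror pairs for odd $e$.

If $e$ is odd, we may take $r'=2$. For $r=2$ we have $\delta=1$. For $r=2h+1$, the pairs are permuted as $2,4,\dots,2h,2h-1,\dots,3,1$. This has $h^2$ inversions, so $\delta=s$.

Thus $(\epsilon,\bar\epsilon)$ is trivial unless $4\nmid e$ and both primes are $2$ or $3$ modulo $4$. In that case it equals $(1,-1)$ for even $e$. For odd $e$ it equals $(-1,(-1)^{(e-1)/2})$ if $r=2$, and $(-1,(-1)^{(e+1)/2})$ otherwise. The table lists the subgroups that these vectors generate. ∎

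### 5.2 Sizes congruent to 4 modulo 8

**Theorem 5.2.** *Suppose $N=4m$ with $m\ge3$ odd. Then $N$ is full unless $m=(2^k+1)/3\ge11$ is prime. In that case $G_N$ has exactly two orbits on $X$, and the orbit of $1$ has $2k+4$ points.*

*Proof.* Identify $X$ with the nonzero residues modulo $N-1$, so that $\rho=-1$. Put $\mu=\mu_2$, $\alpha=\sigma_{2,2}[1]$ and $\beta=\mu\alpha\mu^{-1}$. The involution $\alpha$ swaps $4i+1$ with $4i+2$. The involution $\beta$ swaps

- $8i+2$ with $8i+4$, for $0\le i\le(m-3)/2$;
- $8i-1$ with $8i+1$, for $1\le i\le(m-1)/2$;
- $1$ with $-1$.

So the orbits of $\langle\alpha,\beta\rangle$ are the alternating path $(4,2,1,-1,-2,-4)$, paths $(8i-1,8i+1,8i+2,8i+4)$, and sets of at most two points. The product $\alpha\beta$ acts on each path as a single cycle. Hence $(\alpha\beta)^4$ is a triple, and it passes through $1$, $2$ and $-4$.

Let $O$ be the $T_N$-orbit of $1$. It is a block containing $2=\mu(1)=\alpha(1)$, so it is invariant under $\mu$ and $\alpha$. It contains $-4$, and hence $-1$. So $O$ is a union of orbits of $\Gamma=\langle\mu,\alpha,\rho\rangle$.

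By reversing and doubling, every $\Gamma$-orbit meets $[m,2m)$. For $v\in[0,m)$, the element $\sigma_{2,2}[m]=\mu^{-2}\alpha\mu^2$ swaps $m+v$ with $2m+v$. Write $[v]$ for their common orbit. The elements $\rho$, $\mu$ and $\alpha$ give the following relations, whenever the arguments lie in $[0,m)$:
$$[v]=[m-1-v],\qquad[2v]=[v],\qquad[v]=[v+1]\ \text{ if }v\equiv3\text{ or }v\equiv1-m\pmod4 .$$

If $m\equiv1\pmod4$, these relations reduce every $v>0$ to a smaller value. So $\Gamma$ is transitive.

Suppose $m\equiv3\pmod4$, and put $h=(m-1)/2$. For odd $v<h$,
$$[v]=[2v]=[2v+1]=[2v+2]=[v+1]=[(v+1)/2].$$
It follows that $[v]=[1]$ for all $v\notin\{0,h,m-1\}$. Also $[h]=[m-1]=[0]$. So $\Gamma$ has at most two orbits, and $[0]$ contains $\mu^2(m)=1$.

If there are two orbits, then $m>3$, and $[0]$ meets $[m,2m)$ only in $m$, $m+h$ and $2m-1$. The power of two in $[m,2m)$ must be $m+h$. This gives $3m=2^k+1$ for some $k$. For all other $m$ we have $O=X$, and Lemma 2.6 applies.

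Suppose now that $3m=2^k+1$ and $m\ge11$. Modulo $N-1$ we have $2^k=-m$, $2^{k+1}=2m-1$ and $2^{k+2}=-1$. So the set $Z=\{\pm2^i\}$ has $2k+4$ points, and
$$Z\cap[1,2m)=\{1,2,4,\dots,2^{k-1},\,m,\,2m-1\}.$$
The map $\alpha$ swaps $1$ with $2$, sends $2m-1$ to its negative, and fixes the other listed points. Hence $Z$ is a $\Gamma$-orbit, and it omits $3$.

If $m$ is prime, the identity $\mu=\sigma_{m,2}[1]\,\sigma_{2,2}[m]$ and Observation 2.3 show that $G_N=\langle\mu,\alpha\rangle$. This group contains $\rho=\mu^{k+2}$ on $X$, so its orbits are $Z$ and $X\setminus Z$.

If $m$ is composite, let $r$ be a prime factor, so that $3r\le m$. The element $\sigma_{2,2}[r]$ fixes $1$, and therefore preserves $O$. It sends the power of two in $[r,2r)$ to an odd number in $[2r,3r)$, which is not in $Z$. So $O\ne Z$. Hence $O=X$, and Lemma 2.6 applies. ∎

### 5.3 Composites of tractable layouts

The realization functor of [1] sends a tuple morphism $f:S\to T$ to its layout function $|f|:[0,\mathsf{size}(S))\to[0,\mathsf{size}(T))$. Every such function sends $0$ to $0$. After closing under composition, this is the only constraint.

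**Corollary 5.3.** *Every function $\phi:[0,m)\to[0,n)$ with $\phi(0)=0$ is a composite of realizations of tuple morphisms. One may use an expansion, then isomorphisms of size $O(mn)$, and then a projection.*

*Proof.* Put $N=6^Kmn$, which is full and has $g=1$. The inclusion $[0,m)\to[0,N)$ realizes the expansion $(m)\to(m,N/m)$. Reduction modulo $n$ realizes the projection $(n,N/n)\to(n)$.

The map $x\mapsto\phi(x)+nx$ is injective on $[1,m)$ and takes values in $[1,N/2)$. Extend it to an even permutation of $[1,N/2)$, and then extend by reversal symmetry. The result lies in $W_N'\subseteq G_N$. Composing it with the inclusion and the projection gives $\phi$. ∎
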